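# Recovering a Stochastic Deadline from Optimal Response Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic deadline is one of the standard normative explanations of collapsing decision thresholds, but the deadline that a subject believes in cannot be observed. We show that it can be recovered from response times. We work in the drift-diffusion model, with a known bounded prior on the drift that is symmetric up to a starting bias, and a known deadline penalty larger than the expected cost of a guess. When time itself is free, every distribution of positive response times is Bayes-optimal for exactly one deadline distribution that does not extend past the longest response time. When time has an unknown, time-varying cost, one experimental condition therefore cannot distinguish that cost from a deadline. Two conditions can: if their penalties differ by at least the cost of an error and their response times have the same upper endpoint, they determine both the deadline distribution and the cost function up to that endpoint. These results need no smoothness, monotone hazard rate or finite horizon.

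## 1 Introduction

An observer who tests two simple hypotheses at a constant cost per unit time should accumulate evidence up to a fixed threshold [1]. Frazier and Yu [2] showed that a random deadline with increasing hazard rate makes the optimal threshold decline, and proposed that a subject's own timing uncertainty acts as such a deadline. A rising cost of time, or uncertainty about the difficulty of the trial, can also make thresholds decline [3, 4]. Neither the subjective deadline nor the subjective cost is visible to the experimenter. To use the deadline theory, one must therefore know which behaviors it allows, whether behavior determines the deadline, and whether a deadline can be told apart from a cost of time.

In this work, we answer these questions for the drift-diffusion model. The prior on the drift is known, bounded, and symmetric up to a starting bias, so difficulty may vary across trials. The penalty $d$ for missing the deadline is known and exceeds $1/2$, in units of the cost of an error. Let $T\le\infty$ be the upper endpoint of the response times, which we take to be positive.

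- For any known cost of time, the response-time distribution determines the deadline distribution up to $T$ (Theorem 1).
- With no cost of time, every response-time distribution is optimal for exactly one deadline distribution on $(0,T]$ (Theorem 2).
- If the cost of time is unknown, two conditions with a common $T$ and penalties at least $1$ apart determine both the deadline and the cost up to $T$ (Theorem 3).

The closest earlier results concern additive costs. Drugowitsch et al. [3] inferred a cost of time from behavior, and Fudenberg, Strack and Strzalecki [4] showed that such a cost can rationalize any boundary. Kruse and Strack [5] proved existence and uniqueness of an additive transfer implementing a given boundary, on a finite horizon and for càdlàg boundaries with summable downward jumps. We borrow their device of reflecting the diffusion at the boundary. For additive costs it yields an explicit formula. A deadline multiplies the reward, and the device then yields only an integral equation containing the unknown value function, with no terminal condition when $T=\infty$. Our main step is a total-variation inequality for that equation.

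The boundary itself is known to be identified from choices and response times [6], and the forward problem with a random horizon is studied in [7, 8]. Lemma 2 and the barrier limit in Theorem 2 adapt arguments for the inverse first-passage problem [9–11]. A passage from discrete to continuous time with additive rewards appears in [12]. Identifying a discount factor through variation in payoffs is an idea from dynamic discrete choice [13].

We give the model and the main results in Sec. 2. In Sec. 3 we compute examples in closed form.

## 2 Response Times under a Stochastic Deadline

Let $\pi$ be a symmetric probability measure on $[-K,K]\setminus\{0\}$, and let $x_0\in\mathbb R$. A drift $\theta$ is drawn from the law proportional to $e^{\theta x_0}\pi(d\theta)$. The observer sees $X_t=x_0+\theta t+W_t$, where $W$ is a standard Brownian motion, and must report the sign of $\theta$. A two-point $\pi$ gives the continuous-time version of [2], with arbitrary prior odds.

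The posterior at time $t$ is proportional to $e^{\theta X_t-\theta^2t/2}\pi(d\theta)$. Let $m(t,X_t)$ and $\mu(t,X_t)$ be the posterior means of $\operatorname{sgn}\theta$ and $\theta$. Both functions are smooth, bounded, Lipschitz, and odd and increasing in $x$, with $m_x>0$.

The deadline $D\in(0,\infty]$ is independent of $(\theta,W)$. It has an arbitrary law $F$, with survival function $S(t)=\mathbb P\{D\ge t\}$. A response at time $D$ counts as on time. The cost of time is a locally integrable function $c\ge0$ on $[0,\infty)$, and the penalty is $d>1/2$. Stopping at $\tau$ with answer $\delta$ incurs the loss
$$\mathbf 1_{\{\delta\neq\operatorname{sgn}\theta,\ \tau\le D\}}+\int_0^{\tau\wedge D}c(s)\,ds+d\,\mathbf 1_{\{\tau>D\}}.$$

Put $k=2d-1>0$, $g=k+m$, $Z=|X|$ and $C(ds)=2c(s)S(s)\,ds$. With the best answer, the expected loss is $d-J(\tau)/2$, where
$$J(\tau)=\mathbb E\big[S(\tau)g(\tau,Z_\tau)-C[0,\tau)\big].\tag{1}$$
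Stopping times refer to the augmented filtration of $X$, which is a Brownian filtration. On $\{\tau=\infty\}$ we set $g=k+1$.

We call $(F,c,d)$ an *environment*. It *generates* a law $\nu$ on $(0,\infty]$ if some maximizer of $J$ has law $\nu$. Thus $\nu$ describes intended response times, before any censoring, and we exclude observers who guess at time zero. The *endpoint* of $\nu$ is $T=\sup\{t:\nu(t,\infty]>0\}$.

### 2.1 Dynamic Programming

By the innovations representation and Tanaka's formula,
$$dZ_s=\mu(s,Z_s)\,ds+dB_s+dL_s,$$
where $B$ is a Brownian motion and $L$ is the reflection term at $0$. Let $(Z^{t,x},L^{t,x})$ solve this equation from $x\ge0$ at time $t$, always with the same $B$. We allow $x=\infty$ as an absorbing state, at which $m=1$. We use the following standard facts.

The equation can be solved path by path. The solution $Z^{t,x}_s$ is continuous in $(t,x,s)$, is nondecreasing in $x$, and has the flow property. Solutions coincide after they meet, so the measure $dL^{t,x}$ is nonincreasing in $x$.

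Put $\Lambda_s^{t,x}=\int_t^s m_x(r,0)\,dL^{t,x}_r$. By Itô's formula, $g(s,Z_s^{t,x})-\Lambda_s^{t,x}$ is a uniformly integrable martingale. Moreover $m(s,Z_s^{t,x})\to1$ a.s. as $s\to\infty$, since the drift is eventually learned.

The value function is
$$V(t,x)=\sup_{\tau\ge t}\mathbb E\big[S(\tau)g(\tau,Z^{t,x}_\tau)-C[t,\tau)\big].$$
The dynamic programming principle states that the essential supremum of the conditional reward from a stopping time $\sigma$ onward is $V$ evaluated at $\sigma$ and the current state (see, e.g., [14]).

Let $Y=V-Sg$ be the advantage of being allowed to continue. Integration by parts gives
$$Y(t,x)=\sup_{\tau\geq t}\mathbb E\,\Gamma^{t,x}_\tau,\qquad 
\Gamma^{t,x}_\tau=\int_t^\tau S\,d\Lambda^{t,x}-\int_{[t,\tau)}\big(g(s,Z^{t,x}_s)F(ds)+C(ds)\big).\tag{2}$$
Since $0\le Y\le S(1-m)$, we can define the *threshold*
$$b(t)=\min\{x\in[0,\infty]:Y(t,x)=0\}.$$

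**Lemma 1.** *For $x\le y$,*
$$0\le V(t,y)-V(t,x)\le S(t)\big(m(t,y)-m(t,x)\big).\tag{3}$$
*The functions $Y$ and $V$ are left-continuous in $t$, uniformly in $x$. The functions $Y$ and $b$ are lower semicontinuous.*

*Proof.* For each fixed $\tau$, the reward defining $V$ is nondecreasing in $x$, and $\Gamma^{t,x}_\tau$ is nonincreasing in $x$. So $V(t,\cdot)$ is nondecreasing and $Y(t,\cdot)$ is nonincreasing, which is (3). In particular, $Y(t,\cdot)$ is Lipschitz, uniformly in $t$.

For $t<u\le t+1$, dynamic programming in (2) gives
$$-(k+1)F[t,u)-C[t,u)\ \le\ Y(t,x)-\mathbb E\,Y(u,Z_u^{t,x})\ \le\ \mathbb E\Lambda_u^{t,x}.$$
Both $\mathbb E\Lambda^{t,x}_u$ and $\mathbb E|Z_u^{t,x}-x|$ are $O(\sqrt{u-t})$, uniformly in finite $x$. Letting $t\uparrow u$ gives left-continuity. Letting $u\downarrow t$ in the right inequality gives lower semicontinuity. Hence $\{Y=0\}$, the epigraph of $b$, is closed. $\square$

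We next show that response times reveal the threshold. Call any lower semicontinuous $b:(0,\infty)\to[0,\infty]$ a *barrier*, and put
$$\tau_b=\inf\{t>0:Z_t\ge b(t)\}.$$
Let $Q$ consist of the positive rationals and the times $\min\{s\ge r:b(s)\le y\}$, for positive rationals $r,y$ for which this set is nonempty. Then $Q$ is countable, and
$$\text{each }t>0\text{ is a limit of points }q_j\in Q\text{ with }q_j\le t\text{ and }b(q_j)\to b(t).\tag{4}$$
To see this, take $r\uparrow t$ and $y\downarrow b(t)$. If $b(t)=\infty$, the rationals suffice.

**Lemma 2.** *Let $b$ be a barrier.*

*(a) For each $t>0$, a.s., $\tau_b\le t$ if and only if $Z_q>b(q)$ for some $q\in Q\cap(0,t]$.*

*(b) If $\tau_b>0$ a.s., its law has endpoint $T=\inf\{t>0:b(t)=0\}$. For $0<t<T$, the essential supremum of $Z_t$ on $\{\tau_b>t\}$ is $b(t)$.*

*(c) Let $b'$ be another barrier. Suppose $\tau_b,\tau_{b'}>0$ a.s., their laws agree on $(0,u]$, and $\mathbb P\{\tau_b>u\}>0$. Then $b=b'$ on $(0,u]$.*

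*Proof.* (a) Fix a rational $r\in(0,t)$. By (4), it suffices to show that, a.s., if $Z\ge b$ somewhere on $[r,t]$ then $Z>b$ somewhere on $[r,t]$. This is clear if $b$ has a zero there.

Otherwise $b$ is bounded away from zero on $[r,t]$, and $p(f)=\max_{[r,t]}|f|/b$ is a continuous seminorm on paths. Under Wiener measure started at $x_0$, the function $a\mapsto\mathbb P\{p\le a\}$ is positive on $(0,\infty)$. It is log-concave, because Gaussian measures are log-concave [15], and so it is continuous. The law of $X$ on $[0,t]$ is equivalent to this measure. Hence $\mathbb P\{p(X)=1\}=0$.

(b) Clearly $\tau_b\le T$. Take $0<\varepsilon<t<T$ with $\mathbb P\{\tau_b>\varepsilon\}>0$. Any $x<b(\varepsilon)$ can be joined to any $y<b(t)$ by a continuous nonnegative path strictly below $b$ on $[\varepsilon,t]$. By lower semicontinuity, a thin tube around this path is also below $b$. Every such tube has positive probability, which proves both claims.

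(c) Fix $t\le u$. Take finite sets $Q_n\ni t$ increasing to $(Q\cap(0,t])\cup\{t\}$. Let $\sigma_n\ge\tau_b$ be the first time in $Q_n$ at which $Z\ge b$, or $\infty$ if there is none. We claim that
$$\mathbb P\{\tau_{b'}>q,\ Z_q\le y\}\le\mathbb P\{\sigma_n>q,\ Z_q\le y\}\qquad\text{for all }y\text{ and all }q\in Q_n\cup\{0\}.$$
This holds at $0$. Suppose it holds at $q$, and let $q'$ be the next point. For $y<b(q')$, the claim at $q'$ follows by integrating the nonnegative, nonincreasing function $x\mapsto\mathbb P\{Z_{q'}^{q,x}\le y\}$. For $y\ge b(q')$, its right side is
$$\mathbb P\{\sigma_n>q'\}\ge\mathbb P\{\tau_b>q'\}=\mathbb P\{\tau_{b'}>q'\}.$$
This proves the claim.

By (a), $\{\sigma_n>t\}$ decreases to $\{\tau_b>t\}$ up to a null set. Passing to the limit and then exchanging $b$ and $b'$, we find that $Z_t$ has the same distribution on $\{\tau_b>t\}$ as on $\{\tau_{b'}>t\}$. Now apply (b). $\square$

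**Lemma 3.** *Let $\tau$ maximize $J$, and let $b$ be the threshold. Then*
$$\mathbb P\{\tau\ge t\}\le2^{k+1}S(t)^k\quad\text{for all }t.\tag{5}$$
*If $\tau>0$ a.s., then $\tau=\tau_b$ a.s.*

*Proof.* Let $U=S(\tau)$ and $\Phi(a)=\mathbb E(a-U)^+$. For $S(\infty)<a\le1$, put $t_a=\max\{t:S(t)\ge a\}$, so that $\{U<a\}=\{\tau>t_a\}$. The inequality $J(\tau)\ge J(\tau\wedge t_a)$ gives
$$(k+1)\,\mathbb E[U;U<a]\ge ka\,\mathbb P\{U<a\}.$$
This also holds trivially for $a\le S(\infty)$. It says that $(k+1)\Phi(a)\le a\Phi'(a)$ a.e., so $\Phi(a)\le a^{k+1}$ on $(0,1]$. For $0<a\le1/2$ we obtain $a\,\mathbb P\{U\le a\}\le\Phi(2a)\le(2a)^{k+1}$, and (5) follows.

Now let $\tau>0$. Optimality forces $Y(\tau,Z_\tau)=0$ on $\{\tau<\infty\}$, so $\tau\ge\tau_b$. By Lemma 2(a), it remains to show that $E=\{\tau>t,\ Z_t>b(t)\}$ is null for each $t>0$. Suppose it is not. Then $b(t)<\infty$, and $S(t)>0$ by (5).

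On $E$, write $\Gamma=\Gamma_\tau^{t,Z_t}$ and $\Gamma'=\Gamma_\tau^{t,b(t)}$, so that $\Gamma\le\Gamma'$. Optimality of $\tau$ and $Y(t,b(t))=0$ give
$$0\le\mathbb E[\Gamma;E]\le\mathbb E[\Gamma';E]\le0.$$
Hence $\Gamma=\Gamma'$ a.s. on $E$, and $\mathbb E[\Gamma;E]=0$.

The measure $F+C$ charges every interval $[t,t+\varepsilon)$, since otherwise (2) would give $Y(t,x)>0$ for all finite $x$. So the subtracted term in $\Gamma$ is positive on $E$. Therefore, on a non-null part of $E$, the process $Z$ first reaches $0$ after $t$ at a time $\sigma<\tau$ with $S(\sigma)>0$. Since $\mu$ increases in $x$, we have $L_\sigma^{t,b(t)}\ge Z_t-b(t)>0$ there, whereas $L_\sigma^{t,Z_t}=0$. Thus $\Gamma'>\Gamma$ with positive probability on $E$, a contradiction. $\square$

### 2.2 Two Environments with the Same Threshold

Where $S>0$, define
$$v=V/S,\qquad w=Y/S=v-g,\qquad A(ds)=F(ds)/S(s+).$$
When $F$ has a density, the density of $A$ is the hazard rate. For $0<t\le s$, define
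$$R^t_s=\inf_{t\le r\le s}Z_s^{r,b(r)}.$$
This is the evidence process started on the threshold at time $t$ and reflected downward at it. The formula makes sense for any barrier. It also shows that $R_s^s=b(s)$ and that $R^t_s$ is nondecreasing in the starting time $t$.

The next lemma plays the role of the identity of Kruse and Strack [5]. We prove it by discretization, which avoids any appeal to smooth fit.

**Lemma 4.** *Suppose $0<t<u<\infty$ and the threshold $b$ is positive on $[t,u]$. Then*
$$\mathbb E\,w(u,R_u^t)=\int_{[t,u)}\mathbb E\,v(s,R_s^t)\,A(ds)+2\int_t^uc(s)\,ds-\lambda(t,u),\tag{6}$$
*where $\lambda(t,u)$ is finite and depends on the environment only through the restriction of $b$ to $[t,u]$.*

*Proof.* Note that $b(u)>0$ implies $S(u)>0$. Let $Q'$ consist of $t$, $u$, and the points of $Q$ and atoms of $F$ in $[t,u]$. Take finite grids $t=t_0<\dots<t_N=u$, indexed by $n$ and increasing to $Q'$. Write
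$$S_i=S(t_i),\quad F_i=S_i-S_{i+1},\quad C_i=C[t_i,t_{i+1}),\quad g_i=g(t_i,\cdot),$$
$$P_if(x)=\mathbb Ef(Z^{t_i,x}_{t_{i+1}}),\qquad \ell_i(x)=\mathbb E\Lambda_{t_{i+1}}^{t_i,x}=P_ig_{i+1}(x)-g_i(x).$$

*The discrete problem.* Let $V^n_i$ be the value at $t_i$ when stopping is restricted to the grid and the payoff at $u$ is $V(u,\cdot)$. Since $g(s,Z_s)$ is a submartingale, rounding a stopping time up to the grid loses at most
$$\max_i\big\{(k+1)F\big((t_i,t_{i+1})\big)+C_i\big\}.$$
This tends to $0$, because the mesh tends to $0$ and each atom eventually lies on the grid. So $V(t_i,\cdot)-V_i^n$ is nonnegative and tends to $0$ uniformly.

For $i<N$, the function $Y_i^n=V_i^n-S_ig_i$ is the positive part of
$$H_i=P_iY^n_{i+1}+S_{i+1}\ell_i-F_ig_i-C_i.$$
By backward induction, $H_i$ is continuous and nonincreasing on $[0,\infty]$. Let $b_i^n$ be the least zero of $Y^n_i$. Uniform convergence from below and the lower semicontinuity of $Y$ give
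$$b_i^n\le b(t_i),\qquad \liminf_n b^n_{i_n}\ge b(r)\ \text{ whenever }t_{i_n}\to r.\tag{7}$$
Put $a=\frac12\min\{1,\min_{[t,u]}b\}$. By (7) and compactness, all $b_i^n$ exceed $a$ for large $n$. For such $n$, we have $Y^n_i=H_i$ on $[0,b_i^n]$.

*The discrete identity.* Define
$$\xi^n_s=\min_{t_i\le s}Z_s^{t_i,b_i^n}.$$
This process follows the flow between grid points. At $t_i$ it is lowered to $b_i^n$ if it lies above that level, which does not change the value of $Y_i^n$.

Write $\xi_i=\xi^n_{t_i}$, $w_i=Y_i^n/S_i$ and $v_i=V_i^n/S_i$. Dividing $Y_i^n(\xi_i)=H_i(\xi_i)$ by $S_{i+1}$ and taking expectations gives
$$\mathbb Ew_{i+1}(\xi_{i+1})-\mathbb Ew_i(\xi_i)=\mathbb Ev_i(\xi_i)\frac{F_i}{S_{i+1}}+\frac{C_i}{S_{i+1}}-\mathbb E\ell_i(\xi_i).\tag{8}$$
Since $w_0(\xi_0)=0$, the left sides sum to $\mathbb Ew(u,\xi_u^n)$.

*The limit.* Fix $s\in[t,u]$, and let $s_n$ be the last grid point not exceeding $s$. Both $\xi^n_s$ and $\xi^n_{s_n}$ converge to $R^t_s$. Indeed, by (7) and continuity of the flow, their limit points are at least $R_s^t$, and at most $Z_s^{q,b(q)}$ for each $q\in Q'\cap[t,s]$. By (4), the infimum over these $q$ is $R^t_s$.

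For $s\in[t_i,t_{i+1})$ we also have $S_{i+1}\to S(s+)$. Left-continuity of $V$ and $S$ and bounded convergence now give the limits of all the sums in (8) except the last. These limits are the first three terms of (6).

For the last sum, choose a smooth $\chi$ with $\chi'(0)=1$ and $\chi=0$ on $[a,\infty]$. Put $f(s,x)=m_x(s,0)\chi(x)$. Lowering $\xi^n$ at a grid point does not change $f$, so Itô's formula gives
$$\sum_i\mathbb E\ell_i(\xi_i)=\mathbb Ef(u,\xi_u^n)-\int_t^u\mathbb E\big(f_s+\mu f_x+\tfrac12f_{xx}\big)(s,\xi^n_s)\,ds.$$
This converges to the same expression with $R^t$ in place of $\xi^n$, which we take as $\lambda(t,u)$. $\square$

Now consider two environments $(F,c,d)$ and $(F',c',d)$, marking the objects of the second with primes. Their discrepancy is described by the signed measures
$$\rho(ds)=S(s+)(A-A')(ds),\qquad\gamma(ds)=2S(s)\big(c(s)-c'(s)\big)\,ds.$$
We use the product rule $d(fh)=f(s+)\,dh+h(s)\,df$ for left-continuous functions of bounded variation. It gives $d(S/S')=-\rho/S'$. Hence, while both survival functions are positive,
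$$|S(t)-S'(t)|\le|\rho|\big((0,t)\big).\tag{9}$$

Where the thresholds agree, put $\beta(s)=m(s,b(s))$ and $z(s)=k+\beta(s)$. Thus $(1+\beta(s))/2$ is the confidence required to respond at time $s$. The following inequality is the central estimate.

**Lemma 5.** *Suppose the two thresholds agree and are positive on $(0,u]$. For $0<\varepsilon<t\le u$,*
$$|z\rho+\gamma|\big([\varepsilon,t)\big)\le\int_{[\varepsilon,u)}\kappa(\varepsilon,s)\,|\rho|(ds)+\eta(t,u),\tag{10}$$
*where*
$$\kappa(r,s)=z(s)-\mathbb E\,v'(s,R_s^{r\wedge s}),$$
$$\eta(t,u)=S(u)\min\big\{w(u,0)+w'(u,0),\ 1-\mathbb E\,m(u,Z_u^{t,0})\big\}.$$
*Moreover, $0\le\kappa(r,s)<\beta(s)$.*

*Proof.* Fix $r\in(0,u]$, and let $e(s)=\mathbb E(v-v')(s,R_s^r)$ for $s\in[r,u]$. Then $e(r)=0$. Subtract the two versions of (6). The terms $\lambda$ cancel, leaving
$$de=e\,dA+\mathbb Ev'(s,R^r_s)\,d(A-A')+2(c-c')\,ds.$$
Since $dS=-S(s+)\,dA$, the product rule yields
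$$S(u)e(u)=\int_{[r,u)}\mathbb Ev'(s,R_s^r)\,\rho(ds)+\gamma[r,u).$$
We have $\kappa(r,s)=0$ for $s\le r$. So for $r\in[\varepsilon,t]$ this identity reads
$$(z\rho+\gamma)[r,u)=\int_{[\varepsilon,u)}\kappa(r,s)\,\rho(ds)+S(u)\,\mathbb E(v-v')(u,R_u^r).\tag{11}$$

We take the total variation of (11) as a function of $r\in[\varepsilon,t]$. The left side gives the left side of (10).

Because $R_s^r$ is nondecreasing in $r$ and $v'(s,\cdot)$ is nondecreasing, $\kappa(\cdot,s)$ is nonincreasing and nonnegative. Its variation is therefore at most $\kappa(\varepsilon,s)$. Also, since $b(s)>0$,
$$\kappa(r,s)\le z(s)-v'(s,0)=\beta(s)-w'(s,0)<\beta(s).$$

Finally, the variation of $r\mapsto(v-v')(u,R^r_u)$ is at most that of $(v-v')(u,\cdot)$ on $[R^\varepsilon_u,R^t_u]$. As $v-v'=w-w'$, this is at most $w(u,0)+w'(u,0)$. By (3), it is also at most $m(u,R^t_u)-m(u,R_u^\varepsilon)$. The flow property gives $R^\varepsilon_u\ge\min\{R^t_u,Z_u^{t,0}\}$, so the latter bound is at most $1-m(u,Z_u^{t,0})$. Taking expectations proves (10). $\square$

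The remainder $\eta$ carries the influence of times after $u$. We now show that it can be removed, even on an infinite horizon.

**Lemma 6.** *Suppose that, for each of finitely many penalties $d_j$, the environments $(F,c,d_j)$ and $(F',c',d_j)$ generate the same law $\nu_j$. Suppose all the $\nu_j$ have endpoint $T$, and $S(T)\le S'(T)$. Let $\eta=\sum_j\eta_j$ be the sum of the remainders in Lemma 5.*

*(a) For each $t\in(0,T)$, $\eta(t,u)\to0$ as $u\uparrow T$.*

*(b) Let $0<\varepsilon<T$, and let $\varphi>\psi\ge0$ be bounded Borel functions on $[\varepsilon,T)$. If*
$$\int_{[\varepsilon,t)}\varphi\,d|\rho|\le\int_{[\varepsilon,u)}\psi\,d|\rho|+\eta(t,u)\qquad\text{whenever }\varepsilon<t\le u<T,$$
*then $\rho=0$ on $[\varepsilon,T)$.*

*Proof.* By Lemmas 2 and 3, for each $j$ the two thresholds agree and are positive on $(0,T)$. Both vanish at $T$ if $T<\infty$. So Lemma 5 applies for all $u<T$.

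If $S(T)=0$, then $\eta_j(t,u)\le S(u)\to0$. If $S(T)>0$ and $T<\infty$, then $w_j(u,0)$ and $w'_j(u,0)$ tend to $0$ by left-continuity. In both cases $\sup_t\eta(t,u)\to0$. This gives (a), and taking $t=u\uparrow T$ gives $\int(\varphi-\psi)\,d|\rho|=0$.

In the remaining case, $T=\infty$ and $S'(\infty)\ge S(\infty)>0$. Then $A$, $A'$ and $|\rho|$ are finite measures. Part (a) holds because $m(u,Z_u^{t,0})\to1$. Letting $u\to\infty$ and then $t\to\infty$ again gives $\int(\varphi-\psi)\,d|\rho|=0$. $\square$

### 2.3 Main Results

Throughout, $\pi$ and $x_0$ are fixed and all penalties exceed $1/2$.

**Theorem 1.** *Let $(F,c,d)$ and $(F',c,d)$ generate $\nu$ and $\nu'$.*

*(a) If $\nu=\nu'$, with endpoint $T$, then $S=S'$ on $[0,T]$.*

*(b) If $\nu$ and $\nu'$ agree on $(0,u]$ and $\nu(u,\infty]>0$, then*
$$\sup_{t\le u}|S(t)-S'(t)|\le\frac{\min\{S(u),S'(u)\}}{2d-1}.$$

*Proof.* Here $\gamma=0$ and $z-\kappa>k$.

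For (a), label the environments so that $S(T)\le S'(T)$. Apply Lemma 6(b) to (10), with $\varphi=z$ and $\psi=\kappa(\varepsilon,\cdot)$. As $\varepsilon$ is arbitrary, $\rho=0$ on $(0,T)$. Now use (9) and left-continuity.

For (b), Lemmas 2 and 3 show that the thresholds agree and are positive on $(0,u]$. Then (10) with $t=u$ gives $k\,|\rho|([\varepsilon,u))\le S(u)$. Let $\varepsilon\downarrow0$, use (9), and repeat with the environments exchanged. $\square$

Part (a) cannot extend beyond $T$, because replacing $D$ by $D\wedge T$ leaves the optimal rule optimal. With that normalization, deadlines and response times correspond exactly.

**Theorem 2.** *Fix $d$ and let $c=0$. Let $\nu$ be any probability law on $(0,\infty]$, with endpoint $T$. There is exactly one law $F$ on $(0,T]$ such that $(F,0,d)$ generates $\nu$. If $\nu$ is the law of $\tau_b$ for a barrier $b$, then the threshold of this environment equals $b$ on $(0,T)$.*

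*Proof.* Uniqueness is Theorem 1(a), and the last sentence follows from Lemmas 2 and 3. We prove existence.

*Finite support.* Suppose $\nu$ has atoms $t_1<\dots<t_N<\infty$ and no other mass. Put $b_N=0$. Choose $b_1,\dots,b_{N-1}$ successively, so that the first $t_i$ with $Z_{t_i}\ge b_i$ has law $\nu$. This is possible because $Z_{t_i}$ has a density. With $P_i$, $g_i$ and $\ell_i$ as in Lemma 4, set $s_N=0$ and $U_N=g_N$, and define
$$s_i=\frac{g_i(b_i)}{P_iU_{i+1}(b_i)},\qquad U_i=\max\{g_i,\ s_iP_iU_{i+1}\},\qquad S(t)=\prod_{t_i<t}s_i.\tag{12}$$
For $i<N$ we have $0<s_i\le1$, since $P_iU_{i+1}\ge g_i$. By backward induction,
$$s_iP_iU_{i+1}-g_i=s_iP_i(U_{i+1}-g_{i+1})+s_i\ell_i-(1-s_i)g_i$$
is nonincreasing. It vanishes at $b_i$, so our rule is optimal among rules that stop on the grid. The function $S$ is constant between grid points and zero after $t_N$, and $g(s,Z_s)$ is a submartingale. Hence truncating any rule at $t_N$ and rounding it up to the grid cannot lower $J$. So our rule is optimal among all rules.

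*Convergence of the rules.* For general $\nu$, take laws $\nu_n$ with finite support in $(0,T]\cap(0,\infty)$ that converge weakly to $\nu$ on $[0,\infty]$. Let $F_n$, $b^n$ and $\tau_n$ be the deadlines, barriers and rules just constructed, with $b^n=\infty$ off the grid.

Pass to a subsequence along which $F_n$ converges weakly to a law $F_*$ on $[0,T]$, and the epigraphs of $b^n$ converge in the Kuratowski sense in $(0,\infty)\times[0,\infty)$. The limit set is the epigraph of a barrier $b$.

If $Z_t>b(t)$, then $Z$ exceeds $b^n$ at times tending to $t$. So Lemma 2(a) gives $\limsup\tau_n\le\tau_b$ a.s. Conversely, let $\tau_n^\varepsilon$ be the first time $t\ge\varepsilon$ with $Z_t\ge b^n(t)$. Every finite limit point $t$ of $\tau_n^\varepsilon$ satisfies $Z_t\ge b(t)$, so $\liminf\tau_n^\varepsilon\ge\tau_b$. Also,
$$\limsup_n\mathbb P\{\tau_n\ne\tau_n^\varepsilon\}\le\nu(0,\varepsilon],$$
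which tends to $0$ with $\varepsilon$. Thus $\tau_n\to\tau_b$ in probability, and $\tau_b$ has law $\nu$. Along a further subsequence the convergence is almost sure.

*Optimality of the limit.* Realize the deadlines so that $D_n\to D_*$ a.s., independently of $X$. The process $G_t=g(t,Z_t)$ is bounded and continuous on $[0,\infty]$. Write $J_n(\sigma)=\mathbb E[G_\sigma;\sigma\le D_n]$, and define $J_*$ likewise. Fatou's lemma gives $\limsup J_n(\tau_n)\le J_*(\tau_b)$.

In a Brownian filtration, every stopping time $\sigma>0$ is the increasing limit of stopping times $\sigma_j<\sigma$. Optimality of $\tau_n$ gives
$$J_*(\tau_b)\ge\liminf_nJ_n(\sigma_j)\ge\mathbb E[G_{\sigma_j};\sigma_j<D_*]\ge\mathbb E[G_{\sigma_j};\sigma\le D_*].$$
Letting $j\to\infty$, we obtain $J_*(\tau_b)\ge J_*(\sigma)$.

For $0<t<T$, the bound (5) yields
$$F_*[t,\infty]\ge\limsup_n S_n(t)\ge\big(2^{-k-1}\nu(t,\infty]\big)^{1/k}>0.$$
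We may therefore let $F$ be $F_*$ conditioned on $(0,T]$. On positive stopping times, its objective $J$ is a positive multiple of $J_*$. For an arbitrary $\sigma$, we have $J(\sigma\vee\varepsilon)\to J(\sigma)$ as $\varepsilon\downarrow0$, since $S(0+)=1$. Hence $\tau_b$ is optimal for $F$. $\square$

The proof also gives an estimator with no tuning parameter. By uniqueness, every limit point of $F_n$ has the form $a\delta_0+(1-a)F$ with $a<1$. Suppose $\nu\{\infty\}=0$, and apply (12) to the empirical law of $n$ independent response times. Then, a.s.,
$$S_n(t)/S_n(s)\to S(t)/S(s)$$
for all continuity points $0<s<t<T$ of $S$.

By Theorem 2, the choices and response times generated by any $(F,c,d)$ are reproduced exactly by a pure deadline. One condition therefore cannot separate the two sources of urgency. We now show that a second condition can. Subscripts refer to the condition.

**Theorem 3.** *Let $d_1<d_2$. Suppose that $(F,c,d_j)$ and $(F',c',d_j)$ generate the same law $\nu_j$ for $j=1,2$, and that $\nu_1$ and $\nu_2$ have the same endpoint $T$. Assume one of the following:*

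*(i) $d_2-d_1\ge1$, or more generally $d_2-d_1\ge\sup_{(0,T)}\beta_1$;*

*(ii) $b_1$ and $b_2$ are finite and continuous on $(0,T)$, $\beta_1(t)\to0$ as $t\uparrow T$, and $\beta_1-\beta_2<2(d_2-d_1)$ on $(0,T)$.*

*Then $S=S'$ on $[0,T]$, and $c=c'$ almost everywhere on $(0,T)$.*

*Proof.* Label the environments so that $S(T)\le S'(T)$. The measures $\rho$ and $\gamma$ do not depend on $j$, and
$$(z_2-z_1)\rho=(z_2\rho+\gamma)-(z_1\rho+\gamma).$$
Adding the two instances of (10) therefore gives
$$\int_{[\varepsilon,t)}|z_2-z_1|\,d|\rho|\le\int_{[\varepsilon,u)}(\kappa_1+\kappa_2)(\varepsilon,s)\,|\rho|(ds)+\eta(t,u).\tag{13}$$
Wherever $\beta_1\le d_2-d_1$, we have
$$z_2-z_1=2(d_2-d_1)+\beta_2-\beta_1\ge\beta_1+\beta_2>\kappa_1+\kappa_2.$$
Under (i), Lemma 6(b) now gives $\rho=0$ on $(0,T)$.

Under (ii), the same argument gives $\rho=0$ on $[\varepsilon,T)$ for some $\varepsilon<T$. Let $t_0$ be the infimum of such $\varepsilon$, and suppose $t_0>0$. Take $\varepsilon<t_0<t<T$ and let $u\uparrow T$ in (13). By Lemma 6(a),
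$$\int_{[\varepsilon,t_0]}\big(z_2-z_1-(\kappa_1+\kappa_2)(\varepsilon,\cdot)\big)\,d|\rho|\le0.$$
We have $\kappa_j(\varepsilon,s)\le\beta_j(s)-\mathbb E\,m(s,R^\varepsilon_{j,s})$. By continuity of $b_j$ and of the flow, this tends to $0$ uniformly in $s\in[\varepsilon,t_0]$ as $\varepsilon\uparrow t_0$. Meanwhile $z_2-z_1$ is continuous and positive. So $\rho=0$ on $[\varepsilon,t_0]$ for some $\varepsilon<t_0$, a contradiction.

In both cases $\rho=0$ on $(0,T)$, and (9) gives $S=S'$ on $[0,T]$. Then (10) reduces to $|\gamma|([\varepsilon,t))\le\eta(t,u)$. Letting $u\uparrow T$ gives $\gamma=0$, so $c=c'$ a.e. $\square$

Conditions (i) and (ii) involve only the penalties and the thresholds, which the response times determine. The endpoints agree automatically when $c$ is locally bounded and $F$ has a locally bounded density before its own endpoint. Indeed, starting from $x=0$ before that endpoint, waiting a short time $h$ gains order $\sqrt h$ in (2) and costs $O(h)$. So $T$ is the endpoint of $F$ for every $d$. This covers the fixed and gamma deadlines simulated in [2].

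We also include a version of Theorem 1(a), stated for thresholds, in the original model of [2]. There time is discrete, observations have arbitrary densities $f_0$ or $f_1$, and each step has a known constant cost $c>0$. No symmetry is assumed. Put $s_t=\mathbb P\{D>t+1\mid D>t\}$.

**Proposition 1.** *In the model of [2] with $d>1/2$, suppose two a.s. finite deadlines have the same continuation regions up to and including the first time $T\le\infty$ at which the region is empty. Then $s_t=s'_t$ for all $t<T$.*

*Proof.* Let $P$ be the transition operator of the posterior probability $p$. Let $v_t(p)$ be $d+ct$ minus the optimal expected loss given $D>t$. Bellman's equation is
$$v_t=\max\{d-\min(p,1-p),\ s_tPv_{t+1}-c\}.$$
As in [2], $v_t$ and $Pv_{t+1}$ are convex, and a nonempty continuation region is an interval $[a_t,b_t]\subset(0,1)$ with indifference at its ends. Both functions take values in $[k/2,d]$.

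The updated posterior is increasing in $p$, and is stochastically larger under $f_1$ than under $f_0$. So $P$ preserves monotone functions. It also preserves values at $0$ and $1$, and hence does not increase total variation.

For $t<T$, the difference $\Delta_t=v_t-v'_t$ vanishes outside $(a_t,b_t)$. On $[a_t,b_t]$ it equals $s_tP\Delta_{t+1}+(s_t-s'_t)Pv'_{t+1}$. By convexity,
$$\operatorname{Var}\Delta_t\le s_t\operatorname{Var}_{[a_t,b_t]}P\Delta_{t+1}+|s_t-s_t'|\big(Pv'_{t+1}(a_t)+Pv'_{t+1}(b_t)-k\big).$$
Since $\Delta_t(a_t)=0$ and $P\Delta_{t+1}(0)=0$, we have
$$|s_t-s'_t|\,Pv'_{t+1}(a_t)\le s_t\operatorname{Var}_{[0,a_t]}P\Delta_{t+1},$$
and similarly at $b_t$. Therefore
$$\operatorname{Var}\Delta_t+k\,|s_t-s'_t|\le s_t\operatorname{Var}\Delta_{t+1}.$$
If $T<\infty$, then $\Delta_T=0$. Otherwise $\operatorname{Var}\Delta_u\le2$ and $s_t\cdots s_{u-1}\to0$ as $u\to\infty$. In both cases, iterating gives $\Delta_t=0$, and then $s_t=s'_t$, for all $t<T$. $\square$

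## 3 Computed Examples

Theorem 2 attaches a deadline to every threshold that gives positive response times. For linearly collapsing thresholds, a common choice in fits to data, we can find that deadline exactly. We verify the answer with a dominating martingale, in the manner of [16].

**Proposition 2.** *Let $\theta=\pm1$ with equal probabilities, and let $x_0=0$, $c=0$ and $d=1$. For $\alpha>0$ and $0<T<\infty$, the rule that stops when $|X_t|=\alpha(T-t)$ is optimal for exactly one deadline on $(0,T]$. Its survival function is $S(t)=\Sigma(T-t)/\Sigma(T)$, where*
$$\Sigma(r)=\mathbb E\,\big|1-e^{-2\alpha((1+\alpha)r+W_r)}\big|^{1/\alpha}.$$

*Proof.* Here $g(x)=e^x/\cosh x$ for $x\geq0$. Put
$$\phi(y)=|2\sinh\alpha y|^{1/\alpha},\qquad h(r,x)=\mathbb E\,\phi(x+W_r),\qquad M(t,x)=\frac{e^{-r/2}h(r,x)}{\cosh x},$$
where $r=T-t$. The law of $X$ has density $e^{-t/2}\cosh X_t$ with respect to Wiener measure. So $M(t,Z_t)=M(t,X_t)$ is a martingale on $[0,T]$.

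We minimize $M/g=e^{-r/2-x}h(r,x)$ over $x\ge0$. We have $\phi'(y)-\phi(y)=e^{-\alpha y}o(y)$, where $o(y)=\phi(y)/\sinh\alpha y$ is odd, locally integrable, and positive for $y>0$. For $r>0$, the derivative of $M/g$ in $x$ is thus a positive multiple of
$$\int o(y)\,e^{(x/r-\alpha)y-y^2/(2r)}\,dy,$$
which has the sign of $x-\alpha r$. So the minimum is attained at $x=\alpha r$. A Cameron–Martin shift gives $M/g=\mathbb E[e^{-\zeta}\phi(\zeta)]$ with $\zeta=x+r+W_r$. The minimum therefore equals $\Sigma(r)$, and this remains true at $r=0$.

For $t<u\le T$, the martingale and submartingale properties give $M(t,x)\ge\Sigma(T-u)g(x)$. Hence $\Sigma(T-t)$ is nonincreasing in $t$. It is continuous and vanishes at $T$, so $S$ is a survival function.

It suffices to consider $\tau\le T$. For such $\tau$,
$$\Sigma(T)J(\tau)\le\mathbb E\,M(\tau,Z_\tau)=M(0,0),$$
with equality for the linear rule. Uniqueness follows from Theorem 1. $\square$

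For $\alpha=1/2$ we get $\Sigma(r)=1-e^{-r}$, so the deadline has density proportional to $e^t$ on $(0,T)$. The rule with this slope is Lorden's 2-SPRT [17] with intermediate drift $0$. That test is thus exactly Bayes-optimal under a deadline with a log-concave density. For $\alpha=1$ we get $\Sigma(r)=\mathbb P\{|W_1|\le2\sqrt r\}$.

## 4 Discussion

We have determined what response times reveal about a stochastic deadline in the drift-diffusion model. In a single condition, an unrestricted deadline accounts for every threshold that gives positive response times. A good fit of this kind is therefore no evidence for a deadline over a cost of time. When the cost is known, however, the fit is unique up to the longest response time, so the model can be used to measure the subjective deadline.

Theorem 3 suggests an experiment. One keeps the stimuli and timing fixed, and runs one block in which a timeout costs as much as an error and another in which it costs twice as much. Provided the two response-time distributions have the same endpoint, they determine the deadline and the cost of time separately. By (2), raising the penalty can only lower the threshold. Behavior under any higher penalty is therefore predicted with no free parameters, and a third block tests the theory.

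If an independent external deadline terminates trials, the intended response-time law can be recovered only over the window in which responses can be observed. For a known cost, Theorem 1(b) bounds the resulting ambiguity by the subjective probability of outlasting that window, divided by $2d-1$.

We have assumed that the observer is optimal, that the prior and penalties are known, and that there is no non-decision time. Theorem 3 also assumes that changing the penalty does not change the subjective deadline or cost. We do not know whether any two distinct penalties suffice without conditions (i) or (ii). We have also not treated the borderline penalty $d=1/2$, or the rate of convergence of the estimator (12).
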